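# How Hard Is It to Check for a Certain Model? ∀ℝ-Complete for Three-Class Crammer–Singer and Weston–Watkins SVMs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model is *certain* if it is optimal however the missing values in its training set are replaced by real numbers. For the binary linear SVM, Zhen, Chabada and Termehchy decide whether such a model exists by training once on the complete examples. We determine how far this test extends among ℓ₂-regularized linear SVMs whose loss is a symmetric, monotone, convex function of the margin violations. It is exact if there are two classes or the loss has slope zero at the margin. In every other case it can miss a certain model, and the problem is hard for the universal theory of the reals (∀ℝ). For the three-class Crammer–Singer and Weston–Watkins SVMs the problem is ∀ℝ-complete, even with at most one missing value in each row and each column. In the hard cases, relaxing optimality by any fixed factor and additive error leaves the problem coNP-hard. Moreover, a dataset with 24 missing values can have no certain model although all its double-precision repairs have the same optimal model.

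**CCS CONCEPTS:** Information systems → Data cleaning; Theory of computation → Problems, reductions and completeness.

**KEYWORDS:** missing data, certain models, multiclass SVM, existential theory of the reals

## 1 INTRODUCTION

Filling in missing values takes expert time, and that time is wasted if the trained model does not depend on them. Zhen, Chabada and Termehchy [12] capture this situation with *certain models*. Their condition for the binary linear SVM needs one training run: delete the incomplete examples, train, and check that no deleted example can violate the margin.

They aim for a method that generalizes across learning algorithms, and they suggest that convex problems may admit fast checks. Where exact checking is impractical, they propose relaxed optimality and repair sampling. The multiclass linear SVM is a natural test of these proposals. It is still linear and strongly convex, and it can be trained in polynomial time. Yet a third class already changes the reason why a certain model can exist.

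**Table 1: A training set whose incomplete example is needed**

| Row | $a_1$ | $a_2$ | $a_3$ | $f$ | $z$ | Label |
|---|---|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 1 | 0 | 1 |
| 2 | 1 | 0 | 0 | 2 | 0 | 1 |
| 3 | 1 | 0 | 0 | 4 | −1 | 1 |
| 4 | 0 | 1 | 0 | 3 | 0 | 2 |
| 5 | 0 | 1 | 0 | 0 | *null* | 2 |
| 6 | 0 | 0 | 1 | 1 | 0 | 3 |
| 7 | 0 | 0 | 1 | 2 | 0 | 3 |
| 8 | 0 | 0 | 1 | 4 | 1 | 3 |

**Example 1.1.** *Train a Crammer–Singer or Weston–Watkins SVM with $C\ge2$ on Table 1. Every real value of the null gives the same optimal model, so imputation is unnecessary. However, deleting row 5 changes the model. Intuitively, a positive value helps this example against class 1 and a negative value helps it against class 3, but no value helps it against both.*

We show that examples of this kind can together encode polynomial inequalities. Our contributions are the following, for the family of losses defined in Section 2.

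- We extend the one-run test to any number of classes when the loss has slope zero at the margin, and to every loss in the family when there are two classes (Section 4).
- We prove that all remaining cases are ∀ℝ-hard, and that the Crammer–Singer and Weston–Watkins SVMs with three or more classes are ∀ℝ-complete (Section 5).
- For the hard cases, we prove lower bounds for relaxed optimality and for repair sampling (Section 6).

Appendix A contains all proofs, including that of Example 1.1.

## 2 BACKGROUND

### 2.1 Multiclass SVM

**Training set.** A training set has a feature matrix $X$ with rows $e_1,\dots,e_n\in\mathbb R^d$ and labels $y_i\in\{1,\dots,K\}$. We identify a feature with its unit vector, so row 3 of Table 1 is $a_1+4f-z$. We write $(e;y)$ for a labeled example.

**Model training.** A model is $W=(w_1,\dots,w_K)$ with $w_k\in\mathbb R^d$ and $\|W\|^2=\sum_k\|w_k\|^2$. As in [12], there is no separate intercept. Put
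$$m_{yk}(e)=(w_y-w_k)\cdot e .$$
The *margins* of $(e;y)$ are the numbers $m_{yk}(e)$ for $k\ne y$, and its *violations* are the numbers $\max\{0,1-m_{yk}(e)\}$. Let $\xi_i$ be the vector of violations of example $i$. For a constant $C>0$, training minimizes
$$L(W;X)=\tfrac12\|W\|^2+C\sum_{i=1}^n\varphi(\xi_i).$$

**Losses.** Throughout, $\varphi:[0,\infty)^{K-1}\to[0,\infty)$ is convex, symmetric, nondecreasing in each argument, and zero exactly at the origin. Then $L$ is continuous and strongly convex in $W$, so the optimal model is unique. The *slope* of $\varphi$ is
$$\kappa=\lim_{t\downarrow0}\varphi(t,0,\dots,0)/t .$$
The Crammer–Singer SVM [3] takes the maximum of the violations, and the Weston–Watkins SVM [11] takes their sum. Both have $\kappa=1$, and for $K=2$ both are the usual SVM up to rescaling $C$. Their squared-hinge variants have $\kappa=0$.

**Feasibility.** A model is *feasible* for a complete training set if all margins are at least 1. The set is *separable* if some model makes all margins positive. By scaling, this is equivalent to having a feasible model.

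### 2.2 Missing Values and Repairs

Entries of $X$ may be *null*, while labels are known. A *repair* $X^r$ replaces each null, independently, by an arbitrary real number. An example or feature is *incomplete* if it contains a null. This is the setting of the SVM theorem in [12].

### 2.3 Complexity Classes

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over ℝ [8]. The class ∀ℝ consists of their complements, and coNP ⊆ ∀ℝ ⊆ PSPACE. In our complexity statements, $K$, $\varphi$ and $C$ are fixed. The input is a rational training set with any number of examples and features.

## 3 CERTAIN MODELS

**Definition 1** ([12]). *A model is certain if it minimizes $L(\cdot\,;X^r)$ for every repair $X^r$.*

The algorithm of [12] has a direct analogue for any number of classes.

**Definition 2.** *The deletion test learns the optimal model $W_D$ from the complete examples. It accepts if 1) all weights of $W_D$ on incomplete features are zero, and 2) all margins of the incomplete examples under $W_D$ are at least 1.*

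The first condition makes the second independent of the repair. The inequality in [12] is strict. We allow equality, a boundary case that is treated in [13].

When the test accepts, $W_D$ is certain: the incomplete examples add no loss to $W_D$ and nonnegative loss to every other model. We call the test *exact* if it also accepts whenever a certain model exists.

## 4 CERTAIN MODELS FOR TWO CLASSES OR SLOPE ZERO

A certain model must give zero loss to every incomplete example. Such an example can therefore hold the model in place only by lying exactly on the margin. If $\kappa=0$, it has no first-order effect there. If $K=2$, it has only one margin, which a competing model can make large with the help of a suitable repair.

**Theorem 4.1.** *If $K=2$ or $\kappa=0$, a certain model exists if and only if the deletion test accepts.*

In these cases, one exact training run and one scan of the data check for a certain model and learn it.

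## 5 CERTAIN MODELS FOR THREE OR MORE CLASSES

Let $K\ge3$ and $\kappa>0$. We first turn a question about separability into a question about certain models. Given an incomplete training set $S$, we add features that reveal the label. We then add a constant number of examples, chosen so that the model that merely reads the label can be improved only by separating $S$.

Put $N=K(K-1)$ and $R=6N$, and choose scales $s,M>0$. The *padded set* $S^+$ has $2K$ new features $a_1,\dots,a_K,h_1,\dots,h_K$. For each class $y$, it has the following *base examples* with label $y$:
$$sa_y+Mh_y,\qquad sa_y+M(h_y-Rh_k),\qquad sa_y+M\big((R+1)h_y+Rh_k\big)\qquad(k\ne y).$$
For each $(e;y)\in S$, it also has the example
$$\big(sa_y-MRh_y+Me;\ y\big).$$
Nulls stay nulls, so repairs of $S$ and $S^+$ correspond through multiplication by $M$.

Let $W^0$ give class $k$ the weight $(\mathbf 1[k=y]-1/K)/s$ on $a_y$, and zero weight on all other features. Under $W^0$, every margin in every repair of $S^+$ equals 1. Write
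$$B=\|W^0\|^2=(K-1)/s^2 .$$

**Proposition 5.1.** *Let $S^r$ be a repair of $S$, and consider the corresponding repair of $S^+$.*

*(a) If $S^r$ is not separable, $W^0$ is a feasible model of minimum norm. If also $B\le C\kappa$, it is the optimal model.*

*(b) If $V$ is feasible for $S^r$, there is a feasible model $U$ with $\|U\|^2=(K+(R+1)^2\|V\|^2)/M^2$, and $W^0$ is not optimal.*

Suppose that $B\le C\kappa$ and that $S$ has at least one nonseparable repair. The proposition then says that **$S^+$ has a certain model if and only if no repair of $S$ is separable.**

With three classes, the weights on a feature form a point in the plane, up to a common shift. A null can be filled in successfully when one such point has a larger slope than another. Comparisons of slopes are enough to describe arrangements of lines, which gives our main result.

**Theorem 5.2.** *Fix $K\ge3$, $C>0$, and a loss with $\kappa>0$. Then the deletion test is not exact, and deciding whether a certain model exists is ∀ℝ-hard. Hardness holds even when*

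1. *each example and each feature contains at most one null,*
2. *each example has at most five entries that are nonzero or null, and*
3. *all observed entries belong to a fixed finite set of integers.*

*For the Crammer–Singer and Weston–Watkins SVMs with rational $C$, the problem is ∀ℝ-complete.*

Theorems 4.1 and 5.2 classify every loss in the family for every number of classes. In the hard cases, there is no polynomial-time test unless P = ∃ℝ, which would imply P = NP. Unless NP = ∃ℝ, the need for cleaning does not even have short certificates that can be checked in polynomial time.

## 6 RELAXED OPTIMALITY AND REPAIR SAMPLING

One might hope that the difficulty comes from insisting on exact optimality. Call $W$ *$(\lambda,\varepsilon)$-certain* if every repair satisfies
$$L(W;X^r)\le\lambda\min_{W'}L(W';X^r)+\varepsilon .$$
The case $\lambda=1$ gives the approximately certain models of [13]. Proposition 5.1(b) suggests an obstacle: as $M$ grows, the optimal loss of a separable repair tends to zero, while that of a nonseparable repair stays fixed.

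**Theorem 6.1.** *Fix $K\ge3$, $C>0$, a loss with $\kappa>0$, and constants $\lambda\ge1$ and $\varepsilon\ge0$. It is coNP-hard to distinguish training sets that have a certain model from those that have no $(\lambda,\varepsilon)$-certain model, even with at most one null per example.*

Thus even a procedure that may answer arbitrarily between these two extremes faces a hard problem.

Alternatively, one can sample repairs and compare their models. However, slope comparisons can simulate repeated squaring, and this can confine every informative repair to a very small region.

**Theorem 6.2.** *Fix $K\ge3$, $C>0$, and a loss with $\kappa>0$. For every $T\ge1$, there is a training set with $O(T)$ examples and features, $2T$ nulls, and observed entries from a fixed finite set of integers, such that:*

1. *all repairs in which one designated null lies outside $\big(0,\,2^{-2^{T-1}}\big)$ have the same optimal model, and*
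2. *some repair with all imputed values in $(0,1)$ has a different optimal model.*

This bound needs no complexity assumption. If the designated value is sampled with density at most $\rho$, a sample reveals a second model with probability at most $\rho\,2^{-2^{T-1}}$. For $T=12$ the interval is $(0,2^{-2048})$, which contains no double-precision number. Exact training on *every* double-precision repair would then wrongly suggest that a certain model exists.

## 7 LESSONS LEARNED

For the models in [12], certain models arise from irrelevant features and redundant examples. Only half of this explanation survives a third class. A certain model still puts zero weight on incomplete features (Appendix A.2, Step 1). Incomplete examples, however, can be essential, as in Table 1.

The choice of multiclass formulation therefore matters. Squared-hinge variants keep the one-run test. One-versus-rest and one-versus-one SVMs can be checked by applying the test to each binary problem. The jointly trained losses of positive slope are the hard ones.

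Our lower bounds concern the worst case. They use a growing number of features and many examples exactly on the margin, and the deletion test remains a valid sufficient condition. Theorem 6.2 concerns exact certainty: it does not claim that the two models differ much, and it does not exclude guarantees for most repairs.

## 8 RELATED WORK

**Certain models.** The definition and the binary deletion test come from [12]. The extended study [13] treats binary kernel SVMs and introduces approximately certain models. The binary hinge-loss case of Theorem 4.1 belongs to these papers.

**Minimal repairs.** Zhen et al. [14] prove NP-hardness for selecting the examples that must be imputed to obtain a certain model, using intervals for the missing values. We ask only whether any imputation is needed, in the unrestricted setting where the binary problem is easy.

**Interval linear programming.** Checking that a solution is optimal for all objective vectors in a box is coNP-complete [7]. This is the closest lower bound we know for a condition like Definition 1. Theorem 5.2 places a fixed, standard learner at the level of ∀ℝ.

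**Hardness in learning.** Fan and Koutris [4] prove a dichotomy for certain predictions of nearest neighbor classifiers under functional dependencies. Beygelzimer et al. [2] show that three-class separability is NP-hard when *labels* are partly known. Theorem 6.1 uses an analogous fact for missing feature values. Training neural networks is ∃ℝ-complete [1], whereas each training problem here is convex.

**Line arrangements.** We rely on the hardness of stretchability, due to Mnëv [9] and Shor [10]. The use of repeated squaring to force extreme precision follows Goodman, Pollack and Sturmfels [6].

## 9 CONCLUSION

Within the family of losses studied here, the one-run test for certain models is exact precisely when there are two classes or the loss has slope zero. In every other case, checking is ∀ℝ-hard, relaxing optimality by constants leaves it coNP-hard, and sampling can miss every repair that changes the model. Linearity and convexity alone do not make certain models easy to recognize.

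## REFERENCES

[1] M. Abrahamsen, L. Kleist, and T. Miltzow. 2021. Training neural networks is ∃ℝ-complete. In *NeurIPS*.

[2] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. 2019. Bandit multiclass linear classification: Efficient algorithms for the separable case. arXiv:1902.02244, Appendix H.

[3] K. Crammer and Y. Singer. 2001. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR* 2, 265–292.

[4] A. Z. Fan and P. Koutris. 2022. Certifiable robustness for nearest neighbor classifiers. In *ICDT*.

[5] M. R. Garey, D. S. Johnson, and L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1, 237–267.

[6] J. E. Goodman, R. Pollack, and B. Sturmfels. 1989. Coordinate representation of order types requires exponential storage. In *STOC*.

[7] M. Hladík. 2012. Complexity of necessary efficiency in interval linear programming and multiobjective linear programming. *Optimization Letters* 6, 893–899.

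[8] J. Matoušek. 2014. Intersection graphs of segments and ∃ℝ. arXiv:1406.2636.

[9] N. E. Mnëv. 1988. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, LNM 1346.

[10] P. W. Shor. 1991. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*.

[11] J. Weston and C. Watkins. 1999. Support vector machines for multi-class pattern recognition. In *ESANN*.

[12] C. Zhen, A. S. Chabada, and A. Termehchy. 2023. When can we ignore missing data in model training? In *DEEM*.

[13] C. Zhen, N. Aryal, A. Termehchy, A. Aghasi, and A. S. Chabada. 2024. Certain and approximately certain models for statistical learning. arXiv:2402.17926.

[14] C. Zhen, Prayoga, N. Aryal, A. Termehchy, G. Biwer, and L. Alzamil. 2025. Learning over dirty data with minimal repairs. arXiv:2503.13921.

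## A PROOFS

### A.1 Preliminary Facts

Let $t$ be the largest entry of a violation vector $\xi$. Convexity, monotonicity and symmetry give
$$\kappa t\le\varphi(t,0,\dots,0)\le\varphi(\xi)\le\varphi(t,\dots,t)\le\varphi((K-1)t,0,\dots,0).\tag{1}$$
Hence $\varphi(\xi)=o(t)$ as $t\to0$ if $\kappa=0$. For every loss, $\varphi(\xi)\ge t\,\varphi(1,0,\dots,0)$ when $t\ge1$, so $\varphi(\xi)\to\infty$ as $t\to\infty$.

The first lemma is a standard exact-penalty argument.

**Lemma A.1.** *Let $W^*$ be a feasible model of minimum norm for a complete training set. A model $W$ whose largest violation is $t$ satisfies $\|W\|\ge(1-t)\|W^*\|$. If $\|W^*\|^2\le C\kappa$, then $W^*$ is optimal.*

*Proof.* The first claim is trivial for $t\ge1$. For $t<1$ it holds because $W/(1-t)$ is feasible. In both cases $\|W\|^2\ge(1-2t)\|W^*\|^2$. By (1),
$$L(W)\ge\tfrac12\|W^*\|^2+t\,(C\kappa-\|W^*\|^2)\ge\tfrac12\|W^*\|^2=L(W^*).\qquad\square$$

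**Lemma A.2.** *If $\|W\|<\|W^0\|$, then $\sum_{y\ne k}m_{yk}(sa_y)<N$, where the sum is over ordered pairs.*

*Proof.* The sum equals $s\sum_y\big(Kw_y-\sum_kw_k\big)\cdot a_y=Ks^2\langle W,W^0\rangle$. By Cauchy–Schwarz, this is less than $Ks^2B=N$. ∎

### A.2 Proof of Theorem 4.1

Sufficiency was shown in Section 3. Let $W$ be certain, and let $L_D$ be the objective on the complete examples. Steps 1 and 2 hold for all $K$ and $\kappa$.

*Step 1: $W$ is zero on incomplete features.* Every repair satisfies
$$L(W;X^r)\le L(0;X^r)=Cn\,\varphi(1,\dots,1).$$
Let $X_{ij}$ be null. If $w_{y_ij}\ne w_{kj}$ for some $k$, varying this null makes a violation, and hence the loss, unbounded. So all $K$ weights on feature $j$ are equal. Setting them to zero preserves every margin, so optimality forces them to be zero. In particular, $L(W;X^r)$ has the same value $L^*$ for all repairs.

*Step 2: Incomplete examples have zero loss.* Suppose that $X_{ij}$ is null and $\varphi(\xi_i)>0$. Obtain $W_\delta$ from $W$ by setting $w_{y_ij}=\delta>0$. Repair $X_{ij}$ by $\delta^{-2}$ and all other nulls by zero. Every margin of example $i$ increases by $1/\delta$, so its loss vanishes for small $\delta$. All other terms tend to their values under $W$ as $\delta\to0$. The objective of $W_\delta$ on this repair therefore tends to $L^*-C\varphi(\xi_i)<L^*$, contradicting certainty. Hence $L^*=L_D(W)$.

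*Step 3: $W=W_D$.* Suppose first that $K=2$. Take any $W'$ with $w'_{1j}\ne w'_{2j}$ on every incomplete feature $j$. Each incomplete example can be repaired to have margin at least 1 under $W'$. For this repair,
$$L_D(W)=L^*\le L(W';X^r)=L_D(W').$$
Such models $W'$ are dense, so $W$ minimizes $L_D$.

Suppose instead that $\kappa=0$. Fix any repair and any $W'$, and put $W_t=(1-t)W+tW'$. By Step 2, the incomplete examples have violations $O(t)$ under $W_t$, and thus total loss $o(t)$. Therefore
$$L_D(W)\le L(W_t;X^r)\le(1-t)L_D(W)+tL_D(W')+o(t).$$
Rearranging, dividing by $t$ and letting $t\downarrow0$ gives $L_D(W)\le L_D(W')$.

In both cases $W=W_D$, and the test accepts by Steps 1 and 2. ∎

### A.3 Proof of Example 1.1

Use $W^0$ with $K=3$ and $s=1$, so that $B=2$. It is feasible for every value $t$ of the null. By Lemma A.1, it is certain if no feasible $W$ has smaller norm.

Suppose that such a $W$ exists for some $t$. For any $\mu$, consider the sum
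$$m_{12}(a_1+(\mu+1)f)+m_{21}(a_2+\mu f)+m_{23}(a_2+3f)+m_{32}(a_3+2f)+m_{31}(a_3+2f)+m_{13}(a_1+f).$$
The contribution of $f$ is $m_{12}(f)+m_{23}(f)+m_{31}(f)=0$, so the sum is less than 6 by Lemma A.2. Its last four terms are each at least 1, by rows 4, 7, 7 and 1. Hence
$$m_{12}(a_1+(\mu+1)f)+m_{21}(a_2+\mu f)<2 .$$

- With $\mu=3$, row 4 gives $m_{12}(a_1+4f)<1$. Row 3 then gives $m_{21}(z)>0$.
- With $\mu=0$, row 1 gives $m_{21}(a_2)<1$. Row 5 then gives $t\,m_{21}(z)>0$.

So $t>0$. The table is invariant under exchanging classes 1 and 3, exchanging $a_1$ and $a_3$, and negating $z$. The same argument thus gives $t<0$, a contradiction.

Now delete row 5, and let
$$V=(-2z,\ \ f-2a_1-3a_2-2a_3,\ \ 2z).$$
Its scores on rows 1–4 are $(0,-1,0)$, $(0,0,0)$, $(2,2,-2)$ and $(0,0,0)$, and rows 6–8 mirror rows 1–3. So all its margins are nonnegative. Also $\langle W^0,V\rangle=-2/3$. For small $\delta>0$, the model $W^0+\delta V$ is therefore feasible and has smaller norm than $W^0$. ∎

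### A.4 Proof of Proposition 5.1

**Lemma A.3.** *Suppose that $W$ is feasible for the base examples and $\|W\|<\|W^0\|$. Then $m_{yk}(sa_y-MRh_y)<1$ for all $y\ne k$.*

*Proof.* Define
$$\gamma_{yk}=m_{yk}(Mh_y),\qquad\eta_{yk}=m_{yk}(sa_y)+\gamma_{yk}-1,\qquad\Gamma=\sum_{y\ne k}\gamma_{yk}.$$
The first kind of base example gives $\eta_{yk}\ge0$. Lemma A.2 gives $\sum_{y\ne k}\eta_{yk}<\Gamma$. Hence $0\le\eta_{yk}<\Gamma$ for every pair.

For distinct $y,k,l$, we have $m_{yk}(Mh_l)=\gamma_{lk}-\gamma_{ly}$ and $m_{yk}(Mh_k)=-\gamma_{ky}$. The second and third kinds of base example therefore give
$$R(\gamma_{lk}-\gamma_{ly})\le\eta_{yk},\qquad R(\gamma_{ky}-\gamma_{yk})\le\eta_{yk}.$$
Using these also with $y$ and $k$ exchanged, we get
$$|\gamma_{lk}-\gamma_{ly}|<\Gamma/R,\qquad|\gamma_{ky}-\gamma_{yk}|<\Gamma/R .$$

Any two of the $\gamma$'s are linked by at most three such comparisons. One suffices if their first indices agree. Otherwise use the chain $\gamma_{yk},\gamma_{yy'},\gamma_{y'y},\gamma_{y'k'}$. Since their mean is $\Gamma/N$,
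$$\gamma_{yk}\ge\Gamma/N-3\Gamma/R=3\Gamma/R .$$
It follows that
$$m_{yk}(sa_y-MRh_y)=1+\eta_{yk}-(R+1)\gamma_{yk}<1+\Gamma-3\Gamma<1.\qquad\square$$

*Part (a).* Suppose that a feasible $W$ has $\|W\|<\|W^0\|$. For each $(e;y)\in S^r$ and $k\ne y$, Lemma A.3 gives
$$M\,m_{yk}(e)\ge1-m_{yk}(sa_y-MRh_y)>0 .$$
So $S^r$ is separable, a contradiction. Optimality follows from Lemma A.1.

*Part (b).* Write $V=(v_1,\dots,v_K)$, and let $U$ give class $k$ the weight vector $(h_k+(R+1)v_k)/M$. It has the stated norm. In each base example of class $y$, the coefficient of $Mh_y$ exceeds that of every other $Mh_k$ by at least 1. Every other example has margins at least $-R+(R+1)=1$. So $U$ is feasible.

The models $U$ and $W^0$ are orthogonal. Thus $(1-t)W^0+tU$ is feasible for $0\le t\le 1$ and has squared norm $(1-t)^2B+t^2\|U\|^2$. This is less than $B$ for small $t>0$, so $W^0$ is not optimal. ∎

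### A.5 Proof of Theorem 5.2

Take $M=1$, and fix a positive integer $s$ with $B\le C\kappa$.

**Three classes suffice.** All sets $S$ below use only labels 1, 2 and 3. Such a set is separable with $K$ classes if and only if it is separable with three. One direction is restriction. For the other, give each extra class the vector $(w_1+w_2+w_3)/3$. An example's margin against an extra class is then one third of the sum of its two original margins.

**Two building blocks.** Put
$$\alpha(e)=(w_2-w_1)\cdot e,\qquad\beta(e)=(w_3-w_2)\cdot e .$$
Every pair of linear functionals $(\alpha,\beta)$ arises from some model.

- $\mathrm{Pos}(e)$ denotes the two examples $(e;3)$ and $(-e;1)$. Their margins are positive if and only if $\alpha(e)>0$ and $\beta(e)>0$.
- $\mathrm{Mid}(e)$ denotes the example $(e;2)$. Its margins are positive if and only if $\alpha(e)>0>\beta(e)$.

**The deletion test is not exact.** Let $S$ consist of $\mathrm{Pos}(z)$ and $\mathrm{Mid}(\mathit{null}\cdot z)$. No repair is separable, so $W^0$ is certain for $S^+$. The complete part of $S$ is separable, so Proposition 5.1(b), applied to that part, gives $W_D\ne W^0$. Since a certain model is unique, the test rejects.

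**Hardness.** An instance of SIMPLE STRETCHABILITY gives, for each $i\in\{1,\dots,p\}$, an ordered list of the other indices. It asks for lines $\ell_1,\dots,\ell_p$ with strictly increasing slopes such that the other lines cross each $\ell_i$ at distinct points, in the listed order from left to right. This problem is ∃ℝ-complete [9, 10]. See [8, Section 4], where the lines are numbered in the opposite order.

Create features $u_1,\dots,u_p$, and put $\Delta_{ij}=u_{\max(i,j)}-u_{\min(i,j)}$. The set $S$ contains $\mathrm{Pos}(u_{i+1}-u_i)$ for each $i<p$. Whenever $j$ immediately precedes $k$ in the list of $i$, create a new feature $z$ and add
$$\mathrm{Pos}(z),\qquad\mathrm{Mid}(\Delta_{ij}-z),\qquad\mathrm{Mid}(\mathit{null}\cdot z-\Delta_{ik}).\tag{2}$$
Finally, add $\mathrm{Mid}(\mathit{null}\cdot z_0)$ for one more new feature $z_0$. Repairing this last null by zero gives a nonseparable repair.

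Suppose that $(\alpha,\beta)$ separates some repair. Let $\ell_i$ be the graph of $x\mapsto\alpha(u_i)x-\beta(u_i)$. Both functionals are positive on every $\Delta_{ij}$. So the slopes increase, and $\ell_i$ meets $\ell_j$ at the abscissa
$$x_{ij}=\beta(\Delta_{ij})/\alpha(\Delta_{ij}).$$
The first two blocks of (2) give $0<\alpha(z)<\alpha(\Delta_{ij})$ and $\beta(z)>\beta(\Delta_{ij})$. If the null has value $t$, the third block says exactly that
$$\frac{\alpha(\Delta_{ik})}{\alpha(z)}<t<\frac{\beta(\Delta_{ik})}{\beta(z)}.\tag{3}$$
Together these give $x_{ij}<\beta(z)/\alpha(z)<x_{ik}$. The lines therefore realize all the lists.

Conversely, suppose that some lines realize the lists. Translate them so that every crossing has positive abscissa, and read off $\alpha(u_i)$ and $\beta(u_i)$ as above. Both functionals are then positive on every $\Delta_{ij}$. For each block (2), set
$$\alpha(z)=\alpha(\Delta_{ij})-\delta,\qquad\beta(z)=\beta(\Delta_{ij})+\delta .$$
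Since $x_{ij}<x_{ik}$, a small $\delta>0$ gives $\alpha(z)>0$ and $\beta(z)/\alpha(z)<x_{ik}$. The interval (3) is then nonempty, and we repair the null by any point in it. Set $\alpha(z_0)=1$ and $\beta(z_0)=-1$, and repair the last null by 1. This repair is separable.

By Proposition 5.1, $S^+$ has a certain model if and only if the lists cannot be realized. The construction has $O(p^2)$ examples and features. Each example and each feature has at most one null. Each example uses at most five features, and the observed entries lie in $\{0,\pm1,\pm R,R+1,s\}$.

**Membership.** With slack variables, both named SVMs are convex quadratic programs with linear constraints. Their Karush–Kuhn–Tucker conditions are therefore necessary and sufficient for optimality. These conditions form a polynomial-size system of polynomial equations and inequalities in the imputed values, weights, slacks and multipliers. Since optimal models are unique, no certain model exists if and only if two copies of this system have solutions with $\|W-W'\|^2>0$. This is an existential sentence over ℝ. ∎

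### A.6 Proof of Theorem 6.1

We reduce from graph 3-colorability, which is NP-complete [5]. Let $G$ be a graph with at least one edge.

**The set $S$.** A *clause* has three positions, numbered 1, 2 and 3. Position $y$ holds a vector $e_y$ that is either a feature or zero. The clause has its own new feature $z$ and contributes the examples
$$(e_y+\mathit{null}\cdot z;\ y),\qquad y=1,2,3 .$$
A coloring $\chi$ of the features by $\{1,2,3\}$ *satisfies* the clause if some position $y$ holds a feature whose color is not $y$.

Create a feature for each vertex. For each edge $\{u,u'\}$ and each color $y$, let $k,l$ be the other two colors and create a feature $g$. Add three clauses, with zero in all unspecified positions:

1. $g$ in position $y$;
2. $u$ in position $y$ and $g$ in position $k$;
3. $u'$ in position $y$ and $g$ in position $l$.

Some color of $g$ satisfies these three clauses if and only if $u$ and $u'$ do not both have color $y$. So all clauses can be satisfied if and only if $G$ is 3-colorable.

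**From separation to coloring.** Suppose that a three-class model separates a repair. Color each feature by a class that has minimum weight on it. In a given clause, let $y$ be a class with the median weight on $z$, and let $t$ be the value imputed in the example of class $y$. Whatever the sign of $t$, some $k\ne y$ has $m_{yk}(tz)\le0$. Hence $m_{yk}(e_y)>0$. So $e_y$ is a feature whose color is not $y$, and the clause is satisfied.

**From coloring to separation.** Suppose that $\chi$ satisfies all clauses. On each vertex feature and each feature $g$, put weight $-2$ for the class given by its color and weight 0 for the other two. Any two scores on any $e_y$ then differ by at most 2.

In each clause, choose $y$ with $k=\chi(e_y)\ne y$, and let $l$ be the third class. Give classes $k,y,l$ the weights $1,0,-1$ on $z$, and impute $3,1,-3$ in their respective examples. The example of class $y$ has margins $2-1$ and $0+1$. The other two have margins at least $3-2$.

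Extend this model to $K$ classes as in A.5 and double it. The result is a feasible model $V$ with $\|V\|^2\le16Kd$, where $d$ is the number of features of $S$.

**Creating the gap.** Choose a rational $s>0$ and positive integers $Q,M$ such that
$$B\ge8(1+\varepsilon),\qquad QC\kappa>\lambda B+2\varepsilon,\qquad2M^2>\lambda\big(K+16Kd(R+1)^2\big).$$
Here $s$ and $Q$ are constants, and $M$ can be taken to be $O(\sqrt d)$. The final training set consists of $Q$ copies of the rows of $S^+$, with independent nulls. Its objective is the average of $Q$ objectives, each on a repair of $S^+$ with parameter $QC$.

If $G$ is not 3-colorable, no repair of $S$ is separable. Since $B\le QC\kappa$, Proposition 5.1(a) shows that $W^0$ minimizes each of the $Q$ objectives. So $W^0$ is certain.

Now let $G$ be 3-colorable, and suppose that $W$ is $(\lambda,\varepsilon)$-certain. First use the separable repair in every copy. By Proposition 5.1(b),
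$$\tfrac12\|W\|^2\le\tfrac\lambda2\|U\|^2+\varepsilon<1+\varepsilon\le B/8,$$
so $\|W\|<\|W^0\|/2$.

Next repair all nulls by zero. This repair of $S$ contains a zero example, so it is not separable, and the optimal loss is $B/2$. By Proposition 5.1(a) and Lemma A.1, $W$ has a violation greater than $1/2$ in each copy. By (1), its loss is at least
$$QC\kappa/2>\lambda B/2+\varepsilon ,$$
a contradiction. ∎

### A.7 Proof of Theorem 6.2

Use the scales and notation of A.5, and write $e\prec e'$ for the block $\mathrm{Pos}(e'-e)$. Create features $u,x_0,\dots,x_T$, and features $p_i,q_i,z_i,z_i'$ for $0\le i<T$. The set $S$ contains $2x_0\prec u$ and, for each $i<T$,
$$0\prec x_{i+1}\prec p_i\prec x_i,\qquad x_{i+1}\prec q_i\prec x_i,\qquad0\prec z_i,\qquad0\prec z_i',\tag{4}$$
$$\mathrm{Mid}(x_i-z_i),\qquad\mathrm{Mid}(u-z_i),\qquad\mathrm{Mid}(\mathit{null}\cdot z_i-p_i),\tag{5}$$
$$\mathrm{Mid}(z_i'-x_i),\qquad\mathrm{Mid}(z_i'-u),\qquad\mathrm{Mid}(q_i-\mathit{null}\cdot z_i').\tag{6}$$
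Let $t_i$ and $t_i'$ be the values imputed in (5) and (6).

**Every separable repair has a tiny entry.** Suppose that $(\alpha,\beta)$ separates a repair. Both functionals are positive on all features. All blocks are unaffected when $\alpha$ and $\beta$ are multiplied by separate positive constants, so we may assume $\alpha(u)=\beta(u)=1$.

Put $\delta_i=2^{-2^i}$. We show by induction that $\alpha(x_i)<\delta_i$ and $\beta(x_i)<\delta_i$. The block $2x_0\prec u$ gives the case $i=0$. Assume the claim for $i$. Then (5) gives
$$\alpha(z_i)<\delta_i,\qquad\beta(z_i)>1,\qquad\alpha(p_i)<t_i\alpha(z_i),\qquad t_i\beta(z_i)<\beta(p_i).$$
By (4), $\beta(p_i)<\delta_i$. Hence $0<t_i<\delta_i$ and $\alpha(p_i)<\delta_i^2$. In the same way, (6) gives $0<t_i'<\delta_i$ and $\beta(q_i)<\delta_i^2$. Since $x_{i+1}\prec p_i$ and $x_{i+1}\prec q_i$, the claim holds for $i+1$.

Thus every separable repair has $0<t_{T-1}<2^{-2^{T-1}}$. By Proposition 5.1(a), $W^0$ is optimal for every repair of $S^+$ in which $t_{T-1}$ lies outside this interval.

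**A separable repair exists.** Put $c_0=1/4$ and $c_{i+1}=c_i^2/64$. Assign the following values of $(\alpha,\beta)$:

| $u$ | $x_i$ | $z_i$ | $z_i'$ | $p_i$ | $q_i$ |
|---|---|---|---|---|---|
| $(1,1)$ | $(c_i,c_i)$ | $(c_i/2,\,2)$ | $(2,\,c_i/2)$ | $(c_i^2/32,\,c_i/2)$ | $(c_i/2,\,c_i^2/32)$ |

Impute $t_i=t_i'=c_i/8\in(0,1)$. The incomplete examples in (5) and (6) take the values $(c_i^2/32,\,-c_i/4)$ and $(c_i/4,\,-c_i^2/32)$, so both satisfy $\alpha>0>\beta$. The complete blocks hold by direct comparison, using $0<c_i\le1/4$. By Proposition 5.1(b), $W^0$ is not optimal for this repair. ∎
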